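\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\IE}{\mathbb{E}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IM}{\mathbb{M}}
\newcommand{\IF}{\mathbb{F}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\MC}{\mathcal{MC}}
\newcommand{\dd}{\,\mathrm{d}}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large\bf Portfolio Optimization in Uncorrelated or Separable\\[2pt]
Affine Models with Markov Switching: A Short Proof}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}\\
Escobar, Neykova and Zagst maximize expected power utility of terminal wealth in a market driven by an affine factor and an observable Markov chain. They solve two classes of models: those in which the Brownian motions of the asset and the factor are uncorrelated, and separable ones whose Riccati equation is solvable on the investment period. We give one short proof for both classes, taking a strong solution of the factor equation as given. Terminal utility splits pathwise into a weight that the investor cannot influence and a product of powers of two stochastic exponentials. A tangent line and a stopping argument then identify the optimum, without dynamic programming or the theory of affine processes. The proof covers every exponent $\delta<1$, $\delta\neq0$, and removes the original hypothesis that the solution has already been verified along each fixed path of the chain. The Markov modulated Heston model serves as an example.

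\section{Introduction}

This paper gives a short proof of the optimal investment rules that Escobar, Neykova and Zagst \cite{ENZ} found for markets with a stochastic factor and switching regimes.

Continuous-time utility maximization goes back to Merton \cite{Merton}. A diffusion factor is added in \cite{Zar}, and the case of Heston's volatility model \cite{Heston} is verified in \cite{Kraft} and, by martingale methods, in \cite{KMKaffine}. Regime switching without a further factor is treated in \cite{BR}. The model of \cite{ENZ} contains both features. Multidimensional versions appear in \cite{NEZ,Neykova}, and the underlying processes are studied in \cite{KF}.

The main result of \cite{ENZ} is the solution of the investment problem, stated in three parts: Theorem~4.7 for zero correlation, Theorem~4.8 for separable models with zero correlation, and Theorem~4.9 for separable models with leverage. (Our numbering and comparisons refer to the arXiv version.) The argument freezes a path of the chain, linearizes and solves the resulting Hamilton--Jacobi--Bellman (HJB) equation, and transfers the solution back to the switching model. All three theorems assume that the frozen candidate is the true value function. This assumption is checked separately for a subclass containing the Heston model. The check uses a verification theorem, the semimartingale characteristics of a two-dimensional process, and the criterion of \cite{KMKexp} for exponentially affine martingales.

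Our contribution is to replace these steps by one identity, which holds for every strategy $\pi$:
\[
U\big(V^\pi(T)\big)=U(v)\,e^{D(t)x}\,G\;Z^\pi(T)^{\delta}\,Z^{\bar\pi}(T)^{1-\delta}.
\]
Here $\bar\pi$ is the candidate strategy, $Z^\pi$ is a stochastic exponential, and the random weight $G$ does not depend on $\pi$. The function $D$ is free, apart from regularity and $D(T)=0$. The choice $D=0$ solves the uncorrelated models, and a solution of the Riccati equation solves the separable ones. The only integrability statement needed is $\IE[Z^{\bar\pi}(T)]=1$, which we prove in a few lines. The optimality proof uses only basic calculus for continuous semimartingales. It needs no PDE, no change of measure, no auxiliary optimization problem and no Markov property.

The result is also stronger in two respects. First, the assumption on the frozen problems becomes a conclusion. Second, negative exponents are covered. For these, the proof of the verification theorem in \cite[Appendix~B]{ENZ} computes the expected utility of the candidate but does not compare it with other strategies.

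The ingredients have precedents. The formulas, and the idea of conditioning on the chain, are those of \cite{ENZ}. Conditioning combined with the tangent inequality is the method of Kallsen and Muhle-Karbe \cite{KMKcond}, whose Theorem~3.1 essentially contains the uncorrelated case. That theorem requires conditionally independent returns, which conditioning on the chain does not provide in the case with leverage. Our identity is a finite-horizon, pathwise relative of those of Guasoni and Robertson \cite[Theorem~7]{GR}. The stopping argument is Khasminskii's Lyapunov test \cite{Khas}, carried out under the original measure; see \cite{KL,BX} for general martingale criteria of this kind. What we add is the arrangement that lets one computation do the whole verification.

Section~\ref{SecMod} states the problem. Section~\ref{SecPath} contains the complete optimality proof. Section~\ref{SecSol} reads off the solutions, Section~\ref{SecHeston} specializes them to the Heston model, and Section~\ref{SecConcl} closes the paper.

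\section{Model and optimization problem}\label{SecMod}

We keep the notation of \cite{ENZ} and work on a filtered probability space $(\Omega,\F,\mathbb{Q},\IF)$ satisfying the usual conditions, with horizon $T<\infty$.

\begin{Def}[Markov modulated affine model]\label{DefModel}
Let $\MC$ be an $\IF$-Markov chain on $\E=\{e_1,\dots,e_l\}$ with intensity matrix $(q_{ij})$. Let $W_P,W_X$ be $\IF$-Brownian motions, independent of $\MC$, with $\mathrm{d}\langle W_P,W_X\rangle=\rho\dd s$. The bank account $P_0$, the risky asset $P_1$ and the factor $X$ follow
\[
\frac{\mathrm{d}P_0}{P_0}=r\dd s,\qquad
\frac{\mathrm{d}P_1}{P_1}=(r+\gamma\sigma_P)\dd s+\sigma_P\dd W_P,\qquad
\mathrm{d}X=\mu_X\dd s+\sigma_X\dd W_X .
\]
The rate $r$ is a function of $\MC(s)$. The other coefficients are Borel functions of $(X(s),\MC(s))\in D_X\times\E$, where $D_X\subseteq\IR$. They satisfy $\sigma_P\ne0$ and
\begin{equation}\tag{MMAF}\label{MMAF}
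\begin{aligned}
\gamma^2&=\Gamma^{(1)}(e)+\Gamma^{(2)}(e)x, &\quad \mu_X&=\mu_X^{(1)}(e)+\mu_X^{(2)}(e)x,\\
\sigma_X^2&=\Sigma_X^{(1)}(e)+\Sigma_X^{(2)}(e)x, & \rho\gamma\sigma_X&=\zeta^{(1)}(e)+\zeta^{(2)}(e)x .
\end{aligned}
\end{equation}
The model is \emph{separable} if $\Gamma^{(2)},\mu_X^{(2)},\Sigma_X^{(2)},\zeta^{(2)}$ do not depend on $e$.
\end{Def}

\begin{remark}\label{RemSep}
Both separable specifications of \cite{ENZ} are included. The one without leverage has $\rho=0$ and $\zeta^{(j)}=0$. The one with leverage has $\sigma_X=b\gamma$ for a constant $b$, so that $\Sigma_X^{(j)}=b^2\Gamma^{(j)}$ and $\zeta^{(j)}=\rho b\Gamma^{(j)}$.
\end{remark}

Let $\IM$ be the set of right-continuous $\E$-valued paths with finitely many jumps. Replacing $\MC$ by $m\in\IM$ gives the \emph{time-dependent model}. As in \cite{ENZ}, existence of the factor is part of the model. For each starting point we are given a continuous $D_X$-valued strong solution $X^m$, which is a measurable nonanticipating functional of $(m,W_X)$, and $X=X^{\MC}$.

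We use independence in the following form:
\begin{equation}\label{Indep}
\text{the increments of $(W_P,W_X)$ after $s$ are independent of $\F_s\vee\sigma(\MC)$.}
\end{equation}
This is immediate when $\IF$ is generated by $\MC$, $W_P$ and $W_X$, which includes everything the investor observes in \cite{ENZ}. Lemma~\ref{LemFiltr} shows that it holds for larger $\IF$ as well.

Fix a starting time $t$, wealth $v>0$, factor value $x$ and state $e_i$. The symbol $\IE$ refers to the system started from these data. A strategy is a progressively measurable fraction $\pi$ of wealth held in $P_1$, such that $u:=\pi\sigma_P$ satisfies $\int_t^Tu^2\dd s<\infty$ a.s. Its terminal wealth is
\begin{equation}\label{Wealth}
V^\pi(T)=v\exp\Big\{\int_t^T\big(r+\gamma u-\tfrac12u^2\big)\dd s+\int_t^Tu\dd W_P\Big\}.
\end{equation}
With $U(v)=v^\delta/\delta$, where $\delta<1$ and $\delta\ne0$, the value function is
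\[
\Phi(t,v,x,e_i):=\sup_\pi\IE\big[U\big(V^\pi(T)\big)\big].
\]
We write $\Phi^m(t,v,x)$ for its analogue in the time-dependent model. Since $U$ has constant sign, the expectation always exists in $[-\infty,\infty]$. A strategy is \emph{admissible} if its expected utility is not $-\infty$.

\section{Pathwise approach}\label{SecPath}

In this section $\MC$ may be any adapted process with paths in $\IM$ that satisfies \eqref{Indep}. In particular, it may be a deterministic path.

Take any continuous, piecewise $C^1$ function $D:[0,T]\to\IR$ with $D(T)=0$. Define the following functions of $(s,x,e)$:
\begin{align}
k&:=\gamma+\rho\sigma_XD,\qquad \bar\pi:=\frac{k}{(1-\delta)\sigma_P},\label{Candidate}\\
R&:=\delta r+D'x+\mu_XD+\tfrac12\sigma_X^2D^2+\frac{\delta}{2(1-\delta)}k^2 .\label{DefR}
\end{align}
As processes, they are evaluated at $(s,X(s),\MC(s))$. The candidate $\bar\pi$ is a strategy, because $k^2\le C(1+|X|)$ and $X$ is continuous. For any strategy $\pi$, put
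\begin{gather*}
M^\pi:=\int_t^{\cdot}(u-k)\dd W_P+\int_t^{\cdot}\sigma_XD\dd W_X,\qquad
Z^\pi:=\exp\big\{M^\pi-\tfrac12\langle M^\pi\rangle\big\},\\
G:=\exp\Big\{\int_t^TR\dd s\Big\}.
\end{gather*}

\begin{lemma}[Factorization of terminal utility]\label{LemFact}
For every strategy $\pi$,
\begin{equation}\label{Fact}
U\big(V^\pi(T)\big)=U(v)\,e^{D(t)x}\,G\;Z^\pi(T)^\delta\,Z^{\bar\pi}(T)^{1-\delta}.
\end{equation}
\end{lemma}

\begin{proof}
Write $w=u-k$ and $\eta=\sigma_XD$. Equation \eqref{Wealth} and the product rule for $DX$ give
\begin{align*}
\log\frac{V^\pi(T)V^{\bar\pi}(T)^{\delta-1}}{v^\delta}
&=\int_t^T\Big(\delta r+\gamma w-\frac{u^2}2+\frac{k^2}{2(1-\delta)}\Big)\dd s+\int_t^Tw\dd W_P,\\
-D(t)x&=\int_t^T(D'X+\mu_XD)\dd s+\int_t^T\eta\dd W_X .
\end{align*}
Add the two lines. The stochastic integrals sum to
\[
M^\pi(T)=\log Z^\pi(T)+\tfrac12\int_t^T(w^2+2\rho w\eta+\eta^2)\dd s .
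\]
The strategy now cancels from the $\mathrm{d}s$-terms, since $\gamma+\rho\eta=k$ and $u=w+k$ imply
\[
(\gamma+\rho\eta)w+\tfrac12w^2-\tfrac12u^2=-\tfrac12k^2 .
\]
The remaining integrand is $R$. Hence
\[
V^\pi(T)\,V^{\bar\pi}(T)^{\delta-1}=v^\delta e^{D(t)x}\,G\,Z^\pi(T).
\]
Multiply the $\delta$-th power of this identity by the $(1-\delta)$-th power of the same identity for $\pi=\bar\pi$, and divide by $\delta$.
\end{proof}

Each $Z^\pi$ is a positive local martingale, so $\IE[Z^\pi(T)]\le1$. For the candidate there is equality.

\begin{lemma}[No loss of mass]\label{LemMass}
$\IE[Z^{\bar\pi}(T)]=1$.
\end{lemma}

\begin{proof}
Write $Z=Z^{\bar\pi}$. We have $\mathrm{d}\langle M^{\bar\pi},X\rangle=\beta\dd s$, where
\[
\beta=\tfrac{\delta}{1-\delta}\big(\rho\gamma\sigma_X+\rho^2\sigma_X^2D\big)+\sigma_X^2D .
\]
By \eqref{MMAF}, the functions $\beta$, $\mu_X$ and $\sigma_X^2$ are affine in $x$ with bounded coefficients. So the It\^o drift of $Z(1+X^2)$ satisfies
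\[
Z\big(2X(\mu_X+\beta)+\sigma_X^2\big)\le KZ(1+X^2)
\]
for a constant $K\ge0$. Thus $e^{-K(s-t)}Z(s)(1+X(s)^2)$ is a positive local supermartingale, hence a supermartingale. For $n>|x|$ let $\tau_n=\inf\{s\ge t:|X(s)|\ge n\}\wedge T$. As $\langle M^{\bar\pi}\rangle(\tau_n)$ is bounded, $\IE[Z(\tau_n)]=1$. Optional stopping of the supermartingale gives
\[
1\le\IE[Z(T)]+\IE\big[Z(\tau_n)1_{\{\tau_n<T\}}\big]\le\IE[Z(T)]+e^{K(T-t)}\,\frac{1+x^2}{1+n^2}.
\]
Let $n\to\infty$.
\end{proof}

It remains to choose $D$ so that $G$ is independent of the Brownian motions that drive $Z^\pi$. There are two ways to do this.

\begin{theorem}[Verification result]\label{ThVerif}
Assume one of the following:
\begin{itemize}
\item[i)] $\rho=0$ and $D=0$;
\item[ii)] $G$ is bounded and $\sigma(\MC)$-measurable.
\end{itemize}
Then $\bar\pi$ is admissible and optimal, and the maximal expected utility is $U(v)\,e^{D(t)x}\,\IE[G]$. In case i) with $\delta>0$ this may be $+\infty$.
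\end{theorem}

\begin{proof}
Let $\HH=\sigma(\MC,W_X)$ in case i) and $\HH=\sigma(\MC)$ in case ii). Then $G$ is $\HH$-measurable. The integrators of $M^\pi$ remain Brownian motions in the filtration $(\F_s\vee\HH)_s$. In case ii) this is \eqref{Indep}. In case i) only $W_P$ occurs, and we also use its independence of $W_X$. So $Z^\pi$ is a positive local martingale in the larger filtration, and
\[
\IE[Z^\pi(T)\mid\HH]\le1 .
\]
By Lemma~\ref{LemMass}, equality holds a.s.\ for $\pi=\bar\pi$.

The concave function $U$ lies below its tangent at $1$. Hence, for $y,z>0$,
\[
\tfrac1\delta\,y^\delta z^{1-\delta}=z\,U(y/z)\le\tfrac1\delta z+y-z .
\]
Apply this in \eqref{Fact} with $y=Z^\pi(T)$ and $z=Z^{\bar\pi}(T)$. We obtain
\[
\IE\big[U\big(V^\pi(T)\big)\mid\HH\big]\le U(v)\,e^{D(t)x}\,G,
\]
with equality for $\pi=\bar\pi$. Both sides have the sign of $\delta$, so we may take expectations.

Admissibility is in question only for $\delta<0$. Then $G$ is bounded in both cases, because $R\le\delta r$ in case i).
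\end{proof}

\section{Explicit solutions}\label{SecSol}

To apply Theorem~\ref{ThVerif} we sort $R$ by powers of $x$. Set $\vartheta=\frac{1-\delta}{1-\delta+\delta\rho^2}>0$ and, for $j=1,2$,
\[
\Psi_j(y,e):=\frac{\delta\,\Gamma^{(j)}(e)}{2(1-\delta)}+\Big(\mu_X^{(j)}(e)+\frac{\delta\,\zeta^{(j)}(e)}{1-\delta}\Big)y+\frac{\Sigma_X^{(j)}(e)}{2\vartheta}\,y^2 .
\]
Inserting \eqref{MMAF} in \eqref{DefR} gives
\begin{equation}\label{Raffine}
R(s,x,e)=\underbrace{\delta r(e)+\Psi_1\big(D(s),e\big)}_{=:\upsilon(s,e)}+\Big\{D'(s)+\Psi_2\big(D(s),e\big)\Big\}x .
\end{equation}

Theorems~4.8 and~4.9 of \cite{ENZ} also assert that the solutions satisfy the HJB equations. Optimality does not depend on this, but it is quickly checked. With $u=\pi\sigma_P$, let
\[
\mathcal L(e,\pi)\varphi:=\varphi_t+v(r+\gamma u)\varphi_v+\mu_X\varphi_x+\tfrac12v^2u^2\varphi_{vv}+\tfrac12\sigma_X^2\varphi_{xx}+\rho vu\sigma_X\varphi_{vx}.
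\]
For $\varphi=U(v)\xi(t)e^{D(t)x}$ with $\xi>0$, completing the square yields
\[
\mathcal L(e,\pi)\varphi=\varphi\Big\{\frac{\xi'}{\xi}+R-\frac{\delta(1-\delta)}2\sigma_P^2(\pi-\bar\pi)^2\Big\}.
\]
Since $\delta\varphi>0$, the maximum is attained at $\bar\pi$, and
\begin{equation}\label{MaxL}
\max_{\pi\in\IR}\mathcal L(e,\pi)\varphi=U(v)\,e^{D(t)x}\,(\xi'+R\,\xi).
\end{equation}

\subsection{Time-dependent affine models}

The first result is \cite[Theorem~4.3]{ENZ} without the restriction $\Sigma_X^{(1)}=\Gamma^{(1)}=\zeta^{(1)}=0$. The function called $B^m$ there is $D^m/\vartheta$.

\begin{theorem}[Solution in the time-dependent model]\label{ThTime}
Let $m\in\IM$, and assume that
\begin{equation}\label{Riccatim}
D'(s)+\Psi_2\big(D(s),m(s)\big)=0,\qquad D(T)=0,
\end{equation}
has a continuous, piecewise $C^1$ solution $D=D^m$ on $[0,T]$. Then the strategy \eqref{Candidate} is optimal in the time-dependent model, and
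\begin{equation}\label{Phim}
\Phi^m(t,v,x)=\frac{v^\delta}{\delta}\exp\Big\{\int_t^T\upsilon\big(s,m(s)\big)\dd s+D^m(t)x\Big\}.
\end{equation}
Moreover, $\max_\pi\mathcal L(m(t),\pi)\Phi^m=0$ between the jumps of $m$, and $\Phi^m(T,v,x)=U(v)$.
\end{theorem}

\begin{proof}
By \eqref{Raffine}, the weight $G=\exp\{\int_t^T\upsilon(s,m(s))\dd s\}$ is deterministic. Apply Theorem~\ref{ThVerif}~ii) and then \eqref{MaxL}.
\end{proof}

\subsection{Markov modulated affine models without leverage}

The next result is \cite[Theorem~4.7]{ENZ}, with its hypotheses on the time-dependent models now among the conclusions.

\begin{theorem}[Solution with zero correlation]\label{ThNoRho}
Let $\rho=0$ in Definition~\ref{DefModel}, and put $g=\delta r+\frac{\delta}{2(1-\delta)}\gamma^2$. The strategy
$\bar\pi=\frac{1}{1-\delta}\frac{\gamma}{\sigma_P}$
is optimal in the switching model and in every time-dependent model. The value functions, possibly $+\infty$ if $\delta>0$, are
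\begin{align*}
\Phi^m(t,v,x)&=\frac{v^\delta}{\delta}\,\IE\Big[\exp\Big\{\int_t^Tg\big(X^m(s),m(s)\big)\dd s\Big\}\Big],\\
\Phi(t,v,x,e_i)&=\frac{v^\delta}{\delta}\,\IE\Big[\exp\Big\{\int_t^Tg\big(X(s),\MC(s)\big)\dd s\Big\}\Big]=\IE\big[\Phi^{\MC}(t,v,x)\big].
\end{align*}
\end{theorem}

\begin{proof}
For $D=0$ we have $R=g$. Apply Theorem~\ref{ThVerif}~i) to $m$ and to $\MC$. The last equality is Tonelli's theorem, since $\MC$ and $W_X$ are independent.
\end{proof}

\subsection{Separable Markov modulated affine models}

We now allow any correlation. By Remark~\ref{RemSep}, the following result contains \cite[Theorems~4.8 and~4.9]{ENZ}, without their assumption on $\Phi^m$.

\begin{theorem}[Solution in the separable case, with or without leverage]\label{ThSep}
Let the model be separable, so that $\Psi_2$ does not depend on $e$. Assume that
\begin{equation}\label{Riccati}
D'+\Psi_2(D)=0,\qquad D(T)=0,
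\end{equation}
has a solution on $[0,T]$. Then:
\begin{itemize}
\item[i)] An optimal strategy and the value function are given by
\begin{gather*}
\bar\pi(s)=\frac1{1-\delta}\,\frac{\gamma+\rho\sigma_XD(s)}{\sigma_P}\Big|_{(X(s),\MC(s))},\qquad
\Phi(t,v,x,e_i)=\frac{v^\delta}{\delta}\,\xi(t,e_i)\,e^{D(t)x},\\
\xi(t,e_i)=\IE\Big[\exp\Big\{\int_t^T\upsilon\big(s,\MC(s)\big)\dd s\Big\}\,\Big|\,\MC(t)=e_i\Big].
\end{gather*}
\item[ii)] The function $\Phi$ is of class $C^{1,2,2}$ and solves the HJB system
\[
\max_{\pi\in\IR}\mathcal L(e_i,\pi)\Phi(t,v,x,e_i)=-\sum_{j=1}^lq_{ij}\Phi(t,v,x,e_j),\qquad \Phi(T,v,x,e_i)=U(v).
\]
\item[iii)] For every $m\in\IM$ the conclusions of Theorem~\ref{ThTime} hold with $D^m=D$, and $\Phi=\IE[\Phi^{\MC}]$.
\end{itemize}
In particular, suppose that $\Sigma_X^{(2)}\ne0$ and
\[
\tilde\kappa:=-\mu_X^{(2)}-\frac{\delta}{1-\delta}\zeta^{(2)}>0,\qquad
a^2:=\tilde\kappa^2-\frac{\delta}{1-\delta}\,\frac{\Gamma^{(2)}\Sigma_X^{(2)}}{\vartheta}>0 .
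\]
Then \eqref{Riccati} is solvable for every $T$. With $a>0$ and $c=\frac{\tilde\kappa-a}{\tilde\kappa+a}$, its solution is
\begin{equation}\label{Dexplicit}
D(t)=\frac{\vartheta}{\Sigma_X^{(2)}}\cdot\frac{\tilde\kappa-a-c(\tilde\kappa+a)e^{-a(T-t)}}{1-ce^{-a(T-t)}} .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{Raffine} and \eqref{Riccati}, $R=\upsilon(s,e)$ is bounded and free of $x$. So Theorem~\ref{ThVerif}~ii) gives i). By \eqref{MaxL}, statement ii) reduces to the linear system $\xi_t+\upsilon\xi=-\sum_jq_{ij}\xi(\cdot,e_j)$, which is Lemma~\ref{LemODE}. Statement iii) follows from Theorem~\ref{ThTime} and i), because $D$ solves \eqref{Riccatim} for every $m$.

For \eqref{Dexplicit}, note that the roots of $\Psi_2$ are $y_\pm=\vartheta(\tilde\kappa\pm a)/\Sigma_X^{(2)}$. Put $z=ce^{-a(T-t)}$, so that $|z|<1$ and $z'=az$. The right side of \eqref{Dexplicit} is $D=(y_--y_+z)/(1-z)$. It vanishes at $T$, and
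\[
\Psi_2(D)=\frac{\Sigma_X^{(2)}}{2\vartheta}(D-y_-)(D-y_+)=\frac{a(y_+-y_-)z}{(1-z)^2}=-D'.\qedhere
\]
\end{proof}

\begin{remark}
The transfer result \cite[Theorem~4.5]{ENZ} says that a feedback rule which is optimal for every frozen path is also optimal under switching, with $\Phi=\IE[\Phi^{\MC}]$. It follows by averaging over the path, and the work lies in checking its hypothesis. We have not used it. Theorems~\ref{ThNoRho} and~\ref{ThSep} give both its hypothesis and its conclusion in all models to which it is applied in \cite{ENZ}.
\end{remark}

\section{Example: Markov modulated Heston model}\label{SecHeston}

Let $D_X=(0,\infty)$ and
\[
\sigma_P=\nu(e)\sqrt x,\qquad\gamma=d(e)\sqrt x,\qquad\mu_X=\kappa(e)\big(\theta(e)-x\big),\qquad\sigma_X=\chi(e)\sqrt x,
\]
where $\nu\ne0$, $\kappa,\theta,\chi>0$ and $2\kappa\theta\ge\chi^2$ in every state. Then
\[
\Psi_1(y)=\kappa\theta y,\qquad
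\Psi_2(y)=\frac{\chi^2}{2\vartheta}y^2-\tilde\kappa y+\frac{\delta d^2}{2(1-\delta)},\qquad
\tilde\kappa=\kappa-\frac{\delta}{1-\delta}\rho\chi d .
\]
We first let all parameters switch and take zero correlation.

\begin{corollary}[Heston model without leverage]
If $\rho=0$, then $\bar\pi=d(\MC)/\big((1-\delta)\nu(\MC)\big)$ is optimal. Suppose also that $\frac{\delta}{1-\delta}d^2<\kappa^2/\chi^2$ in every state, and that the roots $y_-(e)<y_+(e)$ of $\Psi_2(\cdot,e)$ satisfy $\max_ey_-(e)\le\min_ey_+(e)$. Then \eqref{Riccatim} is solvable for every $m\in\IM$, and the value function is finite and equals
\[
\frac{v^\delta}{\delta}\,\IE\Big[\exp\Big\{\int_t^T\big(\delta r(\MC(s))+(\kappa\theta)(\MC(s))D^{\MC}(s)\big)\dd s+D^{\MC}(t)x\Big\}\Big].
\]
\end{corollary}

\begin{proof}
Optimality is Theorem~\ref{ThNoRho}. Let $y_*=\min\{0,\min_ey_-(e)\}$ and $y^*=\max\{0,\max_ey_-(e)\}$. Since $y_+(e)>0$, we have $y_*\le y_-(e)\le y^*\le y_+(e)$ for every $e$. Therefore $\Psi_2(y_*,e)\ge0\ge\Psi_2(y^*,e)$. In reversed time, \eqref{Riccatim} starts at $0$ and reads $\dot y=\Psi_2(y,e)$ on each interval where $m=e$. Its solution cannot leave $[y_*,y^*]$, so it exists on $[0,T]$ and is bounded uniformly in $m$. Now insert \eqref{Phim} in $\Phi=\IE[\Phi^{\MC}]$.
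\end{proof}

With leverage, we let $r$, $\nu$ and $\theta$ switch.

\begin{corollary}[Separable Heston model]
Let $\kappa,\chi,d$ be constant, with $\tilde\kappa>0$ and $\frac{\delta}{1-\delta}d^2<\vartheta\tilde\kappa^2/\chi^2$. Let $D$ be given by \eqref{Dexplicit} with $\Gamma^{(2)}=d^2$ and $\Sigma_X^{(2)}=\chi^2$. Then
\[
\bar\pi(s)=\frac{d+\rho\chi D(s)}{(1-\delta)\,\nu(\MC(s))}
\]
is optimal, and $\Phi$ is as in Theorem~\ref{ThSep} with $\upsilon(s,e)=\delta r(e)+\kappa\theta(e)D(s)$.
\end{corollary}

\begin{proof}
The model is separable and satisfies the conditions for \eqref{Dexplicit}.
\end{proof}

For $d\ge0$ or $\rho=0$ these are the formulas of \cite[Section~5]{ENZ}. That paper has $|d|$ in place of $d$ in $\tilde\kappa$. For $d<0$ the sign must be kept, because $\rho\gamma\sigma_X=\rho\chi d\,x$.

\section{Conclusion}\label{SecConcl}

One factorization of terminal utility solves the uncorrelated models of \cite{ENZ}, and the separable ones whenever their Riccati equation has a solution on $[0,T]$. The affine structure enters twice: it gives the growth bounds of Section~\ref{SecPath}, and it lets the Riccati equation remove the factor from the weight $G$. As in \cite{ENZ}, the general non-separable switching model with leverage is not solved. There the solution of \eqref{Riccatim} typically depends on future regimes, so the investor cannot use the corresponding hedge.

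\appendix
\section{Two standard facts on Markov chains}

The first fact is needed only if $\IF$ is larger than the generated filtration. The second is needed only for Theorem~\ref{ThSep}~ii).

\begin{lemma}[General filtrations]\label{LemFiltr}
Property \eqref{Indep} holds in the setting of Definition~\ref{DefModel}.
\end{lemma}

\begin{proof}
Let $H=\prod_{j=1}^nh_j(\MC(t_j))$, and let $W$ be $W_P$ or $W_X$. By the Markov property, between consecutive times $t_j$ the bounded martingale $N(s)=\IE[H\mid\F_s]$ is a fixed random multiple of a function of $(s,\MC(s))$ that is smooth in $s$. So $N$ has finite variation, $[N,W]=0$, and $NW$ is a martingale. For $s<s'$ and $A\in\F_s$ it follows that
\[
\IE\big[1_AH\big(W(s')-W(s)\big)\big]=\IE\big[1_A\big(N(s')W(s')-N(s)W(s)\big)\big]=0 .
\]
By the monotone class theorem, $W_P$ and $W_X$ are martingales for $(\F_s\vee\sigma(\MC))_s$. Their covariations are unchanged, so L\'evy's characterization gives \eqref{Indep}.
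\end{proof}

\begin{lemma}[Linear system for $\xi$]\label{LemODE}
If $\upsilon$ is continuous in time, the function $\xi$ of Theorem~\ref{ThSep} is $C^1$ in $t$ and solves
\[
\xi_t(t,e_i)+\upsilon(t,e_i)\xi(t,e_i)=-\sum_{j=1}^lq_{ij}\xi(t,e_j),\qquad\xi(T,e_i)=1 .
\]
\end{lemma}

\begin{proof}
This linear system has a unique $C^1$ solution $\hat\xi$. By Dynkin's formula and the product rule, $\hat\xi(s,\MC(s))\exp\{\int_t^s\upsilon(s',\MC(s'))\dd s'\}$ is a bounded martingale. Equating its expectations at $s=t$ and $s=T$ gives $\hat\xi=\xi$.
\end{proof}

\end{document}
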